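# On the exact oracle complexity of monotone variational inequalities with a $(\delta,L)$-model near the error level

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone equilibrium problems with a $(\delta,L)$-model, the proximal method of F. S. Stonyakin, run with known $L$ and exact auxiliary steps, reaches accuracy $\varepsilon>\delta$ in fewer than $LR^2/(\varepsilon-\delta)+1$ oracle calls. We study how far this estimate can be improved, in the worst case over all dimensions and feasible sets. For $\delta>0$, no fixed number of calls guarantees accuracy $\delta$. If arbitrary prox-functions are admitted, then for all $\varepsilon$ sufficiently close to $\delta>0$ no method saves more than four calls. For mixed variational inequalities with the Euclidean prox-function the estimate can be improved. We propose a method with one operator evaluation and one proximal step per iteration, and prove that it is optimal to within four calls when $\delta<\varepsilon\le 1.02\,\delta$. As $\varepsilon\downarrow\delta$, it saves $\frac29LR^2/\delta+O(1)$ calls. For Lipschitz operators in the Euclidean setting ($\delta=0$), it multiplies the leading constant of the Mirror Prox estimate by $17/19$; optimality is not claimed in that case.

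## 1. Introduction

Variational inequalities (VIs) with monotone operators give a common description of saddle-point problems, games and equilibrium models. The standard first-order methods for them are the extragradient method of G. M. Korpelevich [1], its single-call variant due to L. D. Popov [2], and the Mirror Prox method of A. S. Nemirovski [3]. F. S. Stonyakin [4] extended the last of these to abstract equilibrium problems, by means of an analogue of the inexact oracle of O. Devolder, F. Glineur and Yu. E. Nesterov [5]. This approach was developed further in [6]; see also [7] for operators with $\delta=0$. We recall the setting.

Let $Q$ be a convex compact set in a finite-dimensional space. Let $d$ be a differentiable prox-function, 1-strongly convex in some norm, with Bregman divergence $V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle$. Put $x^0=\arg\min_Qd$ and assume that
$$\max_{x\in Q}V(x,x^0)\le R^2/2.$$

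**Definition 1.1** ([4]). A function $\psi:Q\times Q\to\mathbb R$ is a *$(\delta,L)$-model* if, for all $x,y,z\in Q$:

- (i) $\psi(\cdot,y)$ is convex (we also assume it continuous);
- (ii) $\psi(x,x)=0$;
- (iii) $\psi(x,y)+\psi(y,x)\le0$;
- (iv) $\psi(x,y)\le\psi(x,z)+\psi(z,y)+LV(x,z)+LV(z,y)+\delta$.

A solution is a point $x_*$ with $\psi(x,x_*)\ge0$ on $Q$. The error of a point $\tilde y\in Q$ is
$$\operatorname{Gap}(\tilde y)=\sup_{x\in Q}\psi(\tilde y,x).$$

**Example 1.1.** A *mixed VI* has $\psi(x,y)=\langle g(y),x-y\rangle+h(x)-h(y)$, where $g$ is monotone and $h$ is a known continuous convex function. For the Euclidean prox-function $d(x)=\frac12\|x-x^0\|^2$, condition (iv) becomes
$$\langle g(y)-g(z),x-z\rangle\le\tfrac L2\|x-z\|^2+\tfrac L2\|z-y\|^2+\delta\qquad\forall x,y,z\in Q.\tag{1}$$

With constant parameter $L$ and exact auxiliary steps, the method of [4] is
$$y^{k+1}=\arg\min_Q\{\psi(\cdot,x^k)+LV(\cdot,x^k)\},\qquad x^{k+1}=\arg\min_Q\{\psi(\cdot,y^{k+1})+LV(\cdot,x^k)\}.$$
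As in [4], the two optimality conditions and (iv) give
$$-\psi(x,y^{k+1})\le LV(x,x^k)-LV(x,x^{k+1})+\delta.$$
Hence the mean $\tilde y$ of $y^1,\dots,y^N$ satisfies
$$\operatorname{Gap}(\tilde y)\le\frac{LR^2}{2N}+\delta.\tag{2}$$
Computing this mean takes $2N-1$ calls to the oracle $y\mapsto\psi(\cdot,y)$.

**Definition 1.2.** Fix $L,R>0$ and $\delta\ge0$. Let $T_{\rm gen}(\varepsilon)$ be the least $T$ with the following property. In every dimension, and for every pair $(Q,d)$ as above, some deterministic method makes at most $T$ oracle calls and returns $\tilde y\in Q$ with $\operatorname{Gap}(\tilde y)\le\varepsilon$ for every $(\delta,L)$-model. The method knows $Q,d,L,\delta,\varepsilon$ and may query any points of $Q$.

Let $T_{\rm Euc}(\varepsilon)$ be the same quantity for mixed VIs with the Euclidean prox-function and the oracle $y\mapsto g(y)$.

Throughout, $\eta=\varepsilon-\delta$. By (2), for $\eta>0$,
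$$T_{\rm Euc}(\varepsilon)\le T_{\rm gen}(\varepsilon)<\frac{LR^2}{\eta}+1.\tag{3}$$

In [4] optimality is justified by the classical lower bounds for Lipschitz operators (see [8, 9]). These show that the order $LR^2/\varepsilon$ is necessary. They give neither the coefficient of $\delta$ in (2) nor the constant in its first term. The absence of dimension-free rates for nonsmooth convex problems on a cube is also classical [8], but it does not give these constants either. Sharper results are known in neighbouring settings. R.-A. Dragomir et al. [10] proved that the Bregman gradient method is optimal for relatively smooth minimization. H. Shugart and J. Altschuler [11] refined the constants for the operator norm in unconstrained affine problems. We know of no corresponding result for $(\delta,L)$-models.

The main results of this paper are as follows.

- For Euclidean mixed VIs we propose a single-call method whose analysis uses monotonicity between the iterates (Theorem 2.1). It needs $L$ and the number of calls $T$ in advance. For $\delta=0$ it guarantees the error $17LR^2/(19T-4)$, whereas (2) gives $LR^2/(T+1)$ for odd $T$.

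- For $0<\delta<\varepsilon\le1.02\,\delta$ this method is optimal to within four calls (Theorem 3.1(b)). In particular, as $\varepsilon\downarrow\delta$,
$$T_{\rm Euc}(\varepsilon)=\frac{LR^2}{\varepsilon-\delta}-\Big(\frac29+o(1)\Big)\frac{LR^2}{\delta}+O(1).\tag{4}$$
Here $o(1)$ depends only on $\varepsilon/\delta$, and the last term is at most 3 in absolute value.

- For general prox-functions this gain disappears. If $0<\eta\le\min\{0.02\,\delta,\ \varepsilon^2/(14LR^2)\}$, the constant-parameter method of [4] is optimal to within four calls (Theorem 3.1(c)).

- For all $\varepsilon>\delta>0$, both complexities are at least $LR^2/(2\eta)-3$. They are infinite for $0<\varepsilon\le\delta$, so the coefficient 1 of $\delta$ in (2) cannot be reduced (Theorem 3.1(a)).

The lower bounds use ordinary VIs ($h=0$) with discontinuous monotone operators, on polytopes of very high dimension.

## 2. A single-call proximal method for mixed variational inequalities

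In this section we make the **assumptions** of Example 1.1: the prox-function is Euclidean, $g$ is monotone, and (1) holds with some $\delta\ge0$.

The method and the hard problems of Section 3 are built from the same weights. For a real parameter $r\ge5$ put
$$M_l=\mu\,(r-l)_+\quad(l=0,1,\dots),\qquad\text{where }\mu\text{ is defined by}\quad 2M_0+\sum_{l\ge1}M_l=1.\tag{5}$$
Also put
$$K=\sum_{l\ge1}lM_l,\qquad\gamma=M_0^2+\frac12\sum_{l\ge1}M_l^2,\qquad C=1-M_0+\gamma.$$
We shall use twice the usual representation of the Fejér weights,
$$M_{|i-k|}=\mu\int_{\mathbb R}\mathbf 1\{s\le i<s+r\}\,\mathbf 1\{s\le k<s+r\}\,ds.\tag{6}$$

**Lemma 2.1.** *We have*
$$\mu K=M_0-2\gamma,\qquad M_0\le\frac2{r+3},\qquad K\le\frac r3,\qquad\gamma\le\frac{M_0}2\le\frac1{3K}.$$
*As $r$ runs over $[5,\infty)$, the quantity $K$ increases from $1$ to $\infty$ and $(1-\gamma)/K$ decreases from $0.9$ to $0$, both continuously and strictly. Moreover, $\gamma K\to2/9$ as $r\to\infty$.*

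*Proof.* Whenever $M_l>0$ we have $\mu l=M_0-M_l$. Hence
$$\mu K=M_0(1-2M_0)-\sum_{l\ge1}M_l^2=M_0-2\gamma,$$
which also gives $\gamma\le M_0/2$. For integer $r$,
$$\frac1\mu=\frac{r(r+3)}2,\qquad K=\frac{r^2-1}{3(r+3)}.\tag{7}$$

Between consecutive integers $j$ and $j+1$, each $(r-l)_+$ is affine in $r$. So $1/\mu$ is the linear interpolant of the convex function $r(r+3)/2$, and $M_0\le2/(r+3)$. On the same interval the sequence $(M_l)$ moves monotonically along a segment. Thus $K$ increases strictly, and $K(r)\le K(j+1)\le j/3$. It follows that $M_0K\le2/3$.

Inside this interval, (5) gives
$$d\gamma=M_0\Big(2\,dM_0+\sum_{l\ge1}dM_l\Big)-\mu\,dK=-\mu\,dK.$$
So the derivative of $(1-\gamma)/K$ with respect to $K$ is $-C/K^2<0$.

Finally, $K=1$ and $\gamma=0.1$ at $r=5$, while $K\sim r/3$ and $\gamma\sim2/(3r)$ as $r\to\infty$. ∎

Fix the number of calls $T\ge1$. For $1\le j\le T$ and $0\le i\le T$ put
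$$c_{ji}=-M_{j-1-i}\ \ (i<j),\qquad c_{jj}=1-M_0,\qquad c_{ji}=0\ \ (i>j).$$
For $0\le k<i\le T$ put
$$\theta_{ik}=2C-\sum_{j=1}^Tc_{ji}c_{jk},\qquad\pi_{ik}=(1-M_0)\mathbf 1\{k=i-1\}+M_{i-k}\mathbf 1\{i<T\}.$$
Observe that
$$\sum_jc_{ji}^2\le(1-M_0)^2+\sum_{l\ge0}M_l^2=2C-1,\tag{8}$$
so $\theta_{ik}\ge1$ by the Cauchy–Schwarz inequality.

Let $w_i=\pi_{i,i-1}$ and $W_i=w_1+\dots+w_i$. Thus $w_i=1-\mu$ for $i<T$, $w_T=1-M_0$, and $W_T=(1-\mu)T-M_1$.

**Algorithm 1.** *Single-call method with Fejér weights.*

1. Set $z_0:=x^0$.
2. For $i=1,\dots,T$, evaluate $g_{i-1}:=g(z_{i-1})$ and compute
$$s_i:=\sum_{j=1}^{i-1}w_jg_j+w_ig_{i-1}+\sum_{k=0}^{i-2}\big[L\theta_{ik}(z_{k+1}-z_k)-\pi_{ik}(g_{k+1}-g_k)\big],$$
$$z_i:=\arg\min_{z\in Q}\Big\{\langle s_i,z\rangle+W_ih(z)+\frac{L\theta_{i,i-1}}2\|z-z_{i-1}\|^2\Big\}.$$
3. Return $\tilde y:=W_T^{-1}\sum_{i=1}^Tw_iz_i$.

If all $M_l$ are replaced by zero, this is the known optimistic dual averaging scheme with step $1/(2L)$ (cf. [12]). The coefficients are chosen to cancel the cross terms in the proof below, following the design principle of Y. Drori and A. Taylor [13].

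**Theorem 2.1.** *Under the assumptions of this section, Algorithm 1 makes $T$ oracle calls, and for every $x\in Q$*
$$\psi(\tilde y,x)\le-\frac1{W_T}\sum_{i=1}^Tw_i\psi(x,z_i)\le\frac{CLR^2+T\delta}{(1-\mu)T-M_1}.\tag{9}$$
*Suppose further that $0<\delta<\varepsilon\le10\delta$, and that $r$ is the unique root of*
$$\frac{1-\gamma}K=\frac\eta\varepsilon.\tag{10}$$
*Then $T=\lceil(1-\gamma)LR^2/\eta\rceil+1$ calls give $\operatorname{Gap}(\tilde y)\le\varepsilon$.*

*Proof.* Put $z_{T+1}=x$ and $g_T=g(z_T)$. Write $\Delta_i=z_{i+1}-z_i$ and $\Gamma_k=g_{k+1}-g_k$. For $1\le j\le T$ the point
$$x_j=z_j+\sum_ic_{ji}\Delta_i=(1-M_0)z_{j+1}+\sum_{l=0}^{j-2}(M_l-M_{l+1})z_{j-1-l}+M_{j-1}z_0$$
is a convex combination of points of $Q$. Apply (1) to the triples $(x,z,y)=(x_j,z_j,z_{j-1})$ and sum over $j$:
$$-(1-M_0)\sum_{j=1}^T\langle\Gamma_{j-1},\Delta_j\rangle+\sum_{0\le i\le k<T}M_{k-i}\langle\Gamma_k,\Delta_i\rangle\le\frac L2\sum_{j=1}^T\big(\|x_j-z_j\|^2+\|\Delta_{j-1}\|^2\big)+T\delta.\tag{11}$$

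For $0\le a\le b\le T$, monotonicity gives
$$\sum_{a\le i,k<b}\langle\Gamma_k,\Delta_i\rangle=\langle g_b-g_a,z_b-z_a\rangle\ge0.$$
Integrating these inequalities as in (6), we get
$$\sum_{0\le i,k<T}M_{|i-k|}\langle\Gamma_k,\Delta_i\rangle\ge0.$$
Therefore the left side of (11) is at least $-\sum_{0\le k<i\le T}\pi_{ik}\langle\Gamma_k,\Delta_i\rangle$.

By (8) and the identity $\sum_{i=0}^T\Delta_i=x-x^0$, the right side of (11) is at most
$$CL\|x-x^0\|^2-L\sum_{0\le k<i\le T}\theta_{ik}\langle\Delta_k,\Delta_i\rangle+T\delta.$$
With $p_i=\sum_{k<i}(L\theta_{ik}\Delta_k-\pi_{ik}\Gamma_k)$ we obtain
$$\sum_{i=1}^T\langle p_i,\Delta_i\rangle\le CLR^2+T\delta.\tag{12}$$

By construction, $s_i+L\theta_{i,i-1}\Delta_{i-1}=\sum_{j=1}^iw_jg_j+p_i$. The optimality condition for $z_i$, tested at $z_{i+1}$, therefore reads
$$\Big\langle\sum_{j=1}^iw_jg_j+p_i,\ \Delta_i\Big\rangle+W_i\big(h(z_{i+1})-h(z_i)\big)\ge0.$$
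Summing over $i$ gives $\sum_jw_j\psi(x,z_j)+\sum_i\langle p_i,\Delta_i\rangle\ge0$. Together with (12), this is the second inequality in (9). The first follows from (i) and (iii).

Now assume (10), and put $\lambda=\varepsilon/K=\eta/(1-\gamma)$. By Lemma 2.1,
$$(1-\mu)\varepsilon-\delta=\lambda(1-\gamma-\mu K)=\lambda C.$$
So the bound in (9) is at most $\varepsilon$ as soon as $T\ge LR^2/\lambda+M_1K/C$. It remains to note that $M_1K\le2/3$ and $C\ge3/4$. ∎

**Remark 2.1.** For $r=5$ we have $\mu=1/20$, $M_1=1/5$ and $C=17/20$. An $L$-Lipschitz monotone operator satisfies (1) with $\delta=0$, and then (9) gives
$$\operatorname{Gap}(\tilde y)\le\frac{17LR^2}{19T-4}.$$
For $\delta>0$, the table gives rounded values of the factor $1-\gamma$ by which Theorem 2.1 multiplies the main term of (3).

| $r$ | 5 | 8 | 20 | 200 |
|---|---|---|---|---|
| $\delta/\varepsilon$ | 0.100 | 0.512 | 0.832 | 0.985 |
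| $1-\gamma$ | 0.900 | 0.931 | 0.969 | 0.997 |

**Remark 2.2.** Suppose the mixed VI comes from a composite convex–concave saddle-point problem. As in [4, Section 3], the maximum over $x$ of the middle expression in (9) bounds the duality gap at $\tilde y$. Thus Theorem 2.1 also holds for the duality gap.

## 3. On lower oracle bounds for $(\delta,L)$-models

We now show that near the level $\delta$ neither Theorem 2.1 nor the general estimate (3) can be improved by more than a few calls.

**Theorem 3.1.** *Let $\delta>0$.*

*(a) For every $\varepsilon>\delta$,*
$$T_{\rm gen}(\varepsilon)\ge T_{\rm Euc}(\varepsilon)\ge\frac{LR^2}{2\eta}-3.$$
*Both quantities are infinite for $0<\varepsilon\le\delta$.*

*(b) If $\delta<\varepsilon\le1.02\,\delta$ and $\gamma$ is determined by (10), then*
$$(1-\gamma)\frac{LR^2}\eta-3\ \le\ T_{\rm Euc}(\varepsilon)\ <\ (1-\gamma)\frac{LR^2}\eta+2.$$

*(c) If $\delta<\varepsilon\le1.02\,\delta$, then*
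$$\frac{LR^2}\eta-\frac{14LR^2\eta}{\varepsilon^2}-3\ \le\ T_{\rm gen}(\varepsilon)\ <\ \frac{LR^2}\eta+1.$$

The hard problems come from a smoothed version of the classical game in which the player who names the larger integer wins. We first prove an inequality for the mixed strategies of this game, which will give (iv). We then hide the game in a tree, so that each oracle call reveals only one new integer.

For $j\in\mathbb Z$ and $k\ge0$ put
$$\sigma(j)=\sum_{l\ge1}M_l\max\{-l,\min\{j,l\}\},\qquad\kappa(j)=K+\sigma(j),\qquad\beta_k=\sum_{l>k}M_l.$$
The function $\sigma$ is odd and nondecreasing, and equals $K$ for $j\ge r$. Also $\beta_k=\sigma(k+1)-\sigma(k)\le1$, so $\sum\beta_k^2\le\sum\beta_k=K$.

Fix integers $n\ge1$ and $n^*\ge n+r+2$, and let $\mathcal S=\{0,\dots,n-1,n^*\}$. A *configuration* consists of numbers $I,J\in\mathcal S$ and independent random variables $X,Y,Z$ with values in $\mathcal S$ such that $Y\le I$ and $Z\le J$. Write $F_X(k)=\mathbb P(X\le k)$, and put
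$$u=F_X-F_Z,\qquad v=F_Y-F_Z,\qquad\|u\|_n^2=\sum_{k=0}^{n+1}u(k)^2,$$
$$D=\kappa(Z-X)\mathbf 1\{X\le J\}+\kappa(Y-Z)\mathbf 1\{Z\le I\}-\kappa(Y-X)\mathbf 1\{X\le I\}.$$

We always have $D\ge0$. This is clear if $X>I$. Suppose $X\le I$.

- If $X>J$, then $Z<X$, and the second term dominates the third.
- If $Z>I$, then $Z>Y$, and the first term dominates the third.
- Otherwise we use $\kappa(j+k)\le\kappa(j)+\kappa(k)$. This follows from monotonicity if $j\le0$ or $k\le0$, and from $\kappa\le2K$ if $j,k>0$.

Define the operator
$$(Af)(k)=\sum_{l\ge1}M_l\big(f(k+l)-f(k-l)\big).$$
It is skew-symmetric on $\ell_2(\mathbb Z)$, whose norm we denote by $|\cdot|$. Directly from the definitions,
$$(AF_Y)(k)=\mathbb E\big[\kappa(Y-k)-\kappa(Y-k-1)\big].\tag{13}$$
This sequence has entries in $[0,1]$ and sum $2K$. Telescoping gives $\mathbb E\kappa(Y-X)=\sum_k(AF_Y)(k)F_X(k)$. Consequently, the function $\omega(X,Z,Y)=\sigma(Y-X)-\sigma(Z-X)-\sigma(Y-Z)$ satisfies
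$$\mathbb E\,\omega(X,Z,Y)=\langle Av,u\rangle\tag{14}$$
for any independent integer random variables with finitely many values.

**Lemma 3.1.** *Let $r\ge150$, and put $\Phi=\mathbb ED+\frac12\|u\|_n^2+\frac12\|v\|_n^2$. For every configuration, either $\Phi\ge1$, or $I<J$ and*
$$\Phi\ge\max\Big\{1-\gamma+\frac K5F_Z(I),\ \ 1-F_X(I)\Big\}.\tag{15}$$

*Proof.* By Lemma 2.1 and (7), $K>49$ and $M_0<1/75$. Since $D\ge0$, we may assume that
$$\|u\|_n^2+\|v\|_n^2\le2.\tag{16}$$

By (6), the sequence $M_{|k|}$ is positive semidefinite, so $M_0+2\sum_{l\ge1}M_l\cos l\phi\ge0$ for all $\phi$. The Cauchy–Schwarz inequality then gives
$$\Big(\sum_{l\ge1}M_l\sin l\phi\Big)^2\le\frac{\beta_0}2\Big(\beta_0-\sum_{l\ge1}M_l\cos2l\phi\Big)\le\frac{\beta_0}2\Big(\beta_0+\frac{M_0}2\Big)\le\frac12.$$
Hence $\|A\|\le\sqrt2$. We consider three cases.

*Case 1: $I=J=n^*$.* Here $D=K-\omega(X,Z,Y)$. Let $\chi$ be the indicator of $[n-1,n^*)$. Write $u=u'+u(n-1)\chi$ and $v=v'+v(n-1)\chi$, where $u'$ and $v'$ are supported on $k<n-1$. For these $k$ we have $(A\chi)(k)=\beta_{n-2-k}$. So
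$$\langle Av,u\rangle\le\sqrt2\,|u'||v'|+\sqrt K\big(|v(n-1)||u'|+|u(n-1)||v'|\big)\le\sqrt2+\sqrt K.$$
By (14), $\Phi\ge K-\sqrt K-\sqrt2>1$.

*Case 2: $I\le J$ and $I<n^*$.* Put $p=F_Z(I)$. We first show that, if $p>0$,
$$\mathbb E[D\mid Z\le I]\ge3+K/5.\tag{17}$$
Let $\hat Z$ have the conditional law of $Z$ given $Z\le I$, independently of $X$ and $Y$. Define the deterministic function
$$f(j)=\mathbb E\big[\kappa(\hat Z-j)-\kappa(Y-j)\big].$$
Since $\kappa(j)+\kappa(-j)=2K$, we have $\mathbb E\kappa(Y-\hat Z)=K-\mathbb Ef(Y)$. Summation by parts gives
$$\begin{aligned}\mathbb E[D\mid Z\le I]&\ge K+\mathbb E\big[f(X)\mathbf 1\{X\le I\}\big]-\mathbb Ef(Y)\\&=K+\sum_{k<I}\big(f(k)-f(k+1)\big)\big(u(k)-v(k)\big)-f(I)\,\mathbb P(X>I).\end{aligned}$$
By (13), $f(k)-f(k+1)$ is a difference of two nonnegative sequences, each of squared norm at most $2K$. Its norm is therefore at most $2\sqrt K$. Also, since $F_{\hat Z}\ge F_Z$,
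$$f(I)=\sum_{k<I}\beta_{I-1-k}\big(F_Y(k)-F_{\hat Z}(k)\big)\le\sqrt K\,\|v\|_n.$$
Using (16), we get
$$\mathbb E[D\mid Z\le I]\ge K-\sqrt K\big(2\|u\|_n+3\|v\|_n\big)\ge K-\sqrt{26K}.$$
This implies (17), because $K>49$. If $I=J$, then $p=1$ and $\Phi\ge1$.

Let $I<J$. Put $J'=\min\{J,I+2\}$ and $t=F_X(J')$. If $J=I+1$, then $u(I+1)=t-1$. If $J\ge I+2$, then for $k=I+1,I+2$ we have $v(k)-u(k)=1-F_X(k)\ge1-t$, so $u(k)^2+v(k)^2\ge\frac12(1-t)^2$. Since also $v(I)=1-p$, in both situations
$$\|u\|_n^2+\|v\|_n^2\ge(1-t)^2+(1-p)^2+\sum_{l\ge0}u(I-l)^2.\tag{18}$$

On the event $Z>I$ we have
$$D\ge\kappa(I+1-X)-\kappa(I-X)=\beta_{I-X}\quad\text{if }X\le I,\qquad D\ge\kappa(-1)\ge1\quad\text{if }I<X\le J'.$$
Note that $\beta_k=1-M_0-\sum_{l=0}^kM_l$. Hence $\mathbb E[D\,\mathbf 1\{Z>I\}]\ge(1-p)H$, where
$$H=\max\Big\{(1-M_0)t-\sum_{l\ge0}M_lF_X(I-l),\ \ t-F_X(I)\Big\}\le1.$$
Together with (17), this gives $\mathbb ED\ge H+2p+Kp/5$.

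Now use the first expression in $H$, the bound $F_X(I-l)\le u(I-l)+p$, and (18):
$$\Phi\ge\Big[(1-M_0)t+\frac{(1-t)^2}2\Big]+\sum_{l\ge0}\Big[\frac{u(I-l)^2}2-M_lu(I-l)\Big]+\Big[p+\frac{(1-p)^2}2\Big]+\frac{Kp}5.$$
The first three terms are at least $\frac12-\frac12M_0^2$, $\,-\frac12\sum_{l\ge0}M_l^2$ and $\frac12$, respectively. These add up to $1-\gamma$. The second expression in $H$ gives
$$\Phi\ge\Big[t+\frac{(1-t)^2}2\Big]+\Big[p+\frac{(1-p)^2}2\Big]-F_X(I)\ge1-F_X(I).$$
This proves (15).

*Case 3: $I>J$.* Put $\bar X=\min\{X,J+1\}$, $\bar Y=\min\{Y,J+1\}$ and $\bar\omega=\omega(\bar X,Z,\bar Y)$.

If $X\le J$, then
$$D+\bar\omega=K-\big[\sigma(Y-X)-\sigma(\bar Y-X)\big]+\big[\sigma(Y-Z)-\sigma(\bar Y-Z)\big].$$
This is always nonnegative, and it is at least $K-1$ when $Y\le J+2$.

If $X>J$, then $D\ge\sigma(Y-Z)-\sigma(Y-J-1)\ge0$. For $Y\le J+1$ this yields $D+\bar\omega\ge\sigma(J+1-Z)\ge\beta_1$. For $Y>J+1$ we have $\bar\omega=0$, and $D\ge\beta_1$ when $Y=J+2$.

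Put $t=F_X(J)$ and $\rho=\mathbb P(Y>J+2)$. By independence,
$$\mathbb ED+\mathbb E\bar\omega\ge(1-\rho)(\beta_1+47t).\tag{19}$$

Let $u',v'$ be the restrictions of $u,v$ to $k<J$, and let $S=|u'|^2+|v'|^2$. Apply (14) to $\bar X,Z,\bar Y$, which amounts to restricting $u$ and $v$ to $k\le J$. Since $\sum_{l\ge1}M_l^2\le M_0$, we obtain from (16)
$$\mathbb E\bar\omega\le\sqrt2\,|u'||v'|+\sqrt{M_0}\big(|v(J)||u'|+|u(J)||v'|\big)\le\frac S{\sqrt2}+0.116.$$

Further, $u(J)=t-1$, and $v(k)\le-\rho$ for $k=J,J+1,J+2$. Thus
$$\|u\|_n^2+\|v\|_n^2\ge S+1-2t+3\rho^2.$$
By (16) we also have $3\rho^2\le2$, so $47(1-\rho)>\sqrt2$. Using $\mathbb ED\ge0$ and (19), we conclude that
$$\sqrt2\,\Phi\ge\mathbb ED+\frac{S+1-2t+3\rho^2}{\sqrt2}\ge\beta_1+\Big(\frac{3\rho^2}{\sqrt2}-\rho\Big)+\frac1{\sqrt2}-0.116.$$
Here $\beta_1\ge1-3M_0>0.96$, and the bracket is at least $-\sqrt2/12>-0.118$. The right side therefore exceeds $1.43>\sqrt2$, and $\Phi>1$. ∎

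We now turn the game into a VI. Hiding the coordinates of a chain behind small thresholds is a standard device (see [8, 14]). Here it has to be done so that the operator stays exactly monotone and (iv) loses arbitrarily little.

The next lemma applies to the weights (5). It also applies to the *sign weights* $M_1=1$, $M_l=0$ for $l\ge2$. For these, $K=1$ and $\sigma=\operatorname{sign}$, and we take $r=2$. The inequality $D\ge0$ and formula (14) hold for them unchanged. For a function $\varphi$ of one variable, $V_\varphi$ denotes its Bregman divergence.

**Lemma 3.2.** *Let $\varepsilon>\delta>0$, $a>0$ and $c/K>\eta/\varepsilon$. Let $\varphi\ge0$ be a convex $C^1$ function on $\mathbb R$ with $\varphi(0)=0$. Suppose that, for every $n$, every configuration satisfies*
$$\mathbb ED+a\Big[\tfrac12\|u\|_n^2+\tfrac12\|v\|_n^2+\mathbf 1\{I<J\}\,V_\varphi\big(1-F_X(I),\,1-F_Z(I)\big)\Big]\ge c.\tag{20}$$
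*Then*
$$T_{\rm gen}(\varepsilon)\ge\frac{KLR^2}{a\varepsilon\,(1+2\varphi(1))}-3.\tag{21}$$
*If $\varphi=0$, the same bound holds for $T_{\rm Euc}(\varepsilon)$.*

*Proof.* Let $n$ be the largest integer such that $n+2$ is strictly less than the fraction in (21). We may assume $n\ge1$, and it suffices to show that $n-1$ calls are not enough. Put
$$\alpha=\frac{R^2}{(n+2)(1+2\varphi(1))}.$$
Choose $\lambda$ slightly larger than $\varepsilon/K$, so that
$$\lambda K>\varepsilon,\qquad\lambda(K-c)<\delta,\qquad\lambda a<L\alpha.\tag{22}$$

*The feasible set.* Take the complete rooted $B$-ary tree of depth $n$. Given a probability distribution on its nodes, let $x_q$ be the mass of the subtree at a non-root node $q$. Let $Q$ be the polytope of all such vectors $x$. Its vertices are the indicators of paths starting at the root, including the zero vector. Put
$$\|x\|^2=\alpha\Big(\sum_{q\text{ not a leaf}}x_q^2+3\sum_{q\text{ a leaf}}x_q^2\Big),\qquad d(x)=\frac12\|x\|^2+\alpha\sum_q\varphi(x_q).$$
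This norm is Euclidean, $d$ is 1-strongly convex, $x^0=0$, and $V(x,0)=d(x)$. Checking the vertices shows that $\max_Qd\le R^2/2$.

*The operator.* Fix a hidden path $q_1,\dots,q_n$ from a child of the root to a leaf. Put $\xi_0=1$, $\xi_k(x)=x_{q_k}$ and $\xi_{n+1}=0$. Write $\hat k=k$ for $k<n$, and $\hat n=n^*$. With $x\in Q$ associate the random variable $X_x$ that takes the value $\hat k$ with probability $\xi_k(x)-\xi_{k+1}(x)$. Then
$$\alpha\,\|F_{X_x}-F_{X_z}\|_n^2\le\|x-z\|^2.\tag{23}$$

For a small $\nu\in(0,1)$ define the affine functions
$$b_k(x)=\xi_k(x)-(1-\nu)\xi_{k+1}(x)-\nu^{\,n+1-k},\qquad k=0,\dots,n.$$
On $Q$ we have $b_0>0$. If $b_k>0$ with $k\ge1$, then $\xi_k>\nu^{\,n+1-k}$, and so $b_{k-1}\ge\nu\xi_k-\nu^{\,n+2-k}>0$. Hence the indices $k$ with $b_k(y)>0$ form a segment $\{0,\dots,i(y)\}$. Put
$$\psi_0(x,y)=\sum_{j,k\le i(y)}\kappa(\hat j-\hat k)\,b_j(y)\,\big(b_k(x)-b_k(y)\big),\qquad\psi=\lambda\psi_0.$$
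This has the form $\psi(x,y)=\langle g(y),x-y\rangle$, so (i) and (ii) hold.

*Monotonicity.* Write $b_k^+=\max\{b_k,0\}$. Since $\kappa\ge0$,
$$\psi_0(x,y)\le\sum_{j,k=0}^n\kappa(\hat j-\hat k)\,b_j^+(y)\,\big(b_k^+(x)-b_k^+(y)\big).$$
Add the same inequality with $x$ and $y$ exchanged. As $\sigma$ is odd, we get
$$\psi_0(x,y)+\psi_0(y,x)\le-K\Big(\sum_k\big(b_k^+(x)-b_k^+(y)\big)\Big)^2\le0.$$

*Condition (iv).* Below, the terms $O(\nu)$ are uniform in the points, the hidden path and $B$. We have $|b_k(x)-\mathbb P(X_x=\hat k)|\le\nu$. Put $I(y)=\widehat{i(y)}$. Then $\mathbb P(X_y>I(y))\le n\nu$. Hence, taking $Y=\min\{X_y,I(y)\}$ independent of $X_x$,
$$\psi_0(x,y)=\mathbb E\big[\kappa(Y-X_x)\mathbf 1\{X_x\le I(y)\}\big]-K+O(\nu).\tag{24}$$

Given $x,y,z\in Q$, form the configuration with $I=I(y)$, $J=I(z)$ and independent variables
$$X=X_x,\qquad Y=\min\{X_y,I\},\qquad Z=\min\{X_z,J\}.$$
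If $I<J$, the arguments of $V_\varphi$ in (20) are exactly $x_{q_{I+1}}$ and $z_{q_{I+1}}$. So (24), (20) and (23) give
$$\begin{aligned}\psi_0(x,y)-\psi_0(x,z)-\psi_0(z,y)&=K-\mathbb ED+O(\nu)\\&\le K-c+\frac a\alpha\big(V(x,z)+V(z,y)\big)+O(\nu).\end{aligned}$$
By (22), $\psi$ satisfies (iv) when $\nu$ is small enough.

*The error.* Let $x_*$ be the indicator of the hidden path. Then $X_{x_*}=I(x_*)=n^*$, and (24) gives
$$\psi_0(x,x_*)=K\big(1-\xi_n(x)\big)+O(\nu).$$
Fix $\nu$ so small that (iv) holds and that, by (22),
$$\xi_n(x)\le\nu^n\quad\Longrightarrow\quad\operatorname{Gap}(x)\ge\psi(x,x_*)>\varepsilon.\tag{25}$$
The affine function $\psi(\cdot,x_*)$ is then positive at every vertex other than $x_*$. So $x_*$ solves the VI.

*The number of calls.* If $\xi_k(y)\le\nu^n$ for some $1\le k\le n$, then $b_k(y)\le0$ and $i(y)<k$. In that case $g(y)$ is determined by $y$ and $q_1,\dots,q_k$.

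Choose the hidden path uniformly at random. Let $y^1,\dots,y^{n-1}$ be the queries of a method, and let $y^n$ be its output. Let $\mathcal E_k$ be the event that $\xi_j(y^j)\le\nu^n$ for all $1\le j\le k$. By induction, the event $\mathcal E_{k-1}$ is determined by $q_1,\dots,q_{k-1}$, and so is the point $y^k$ on this event.

Among the $B$ equally likely values $q$ of $q_k$, at most $\nu^{-n}$ satisfy $y^k_q>\nu^n$. Hence
$$\mathbb P(\mathcal E_n)\ge1-n\nu^{-n}/B.$$
For large $B$ this is positive. By (25), the method then fails on some hidden path. ∎

*Proof of Theorem 3.1.* The upper bounds in (b) and (c) are Theorem 2.1 and (3).

(a) Take the sign weights. Then $\kappa(j)=0$ for $j<0$, so the indicators in $D$ can be dropped and $D=1-\omega(X,Z,Y)$. Since $\omega$ depends only on the order of its arguments, we may replace the value $n^*$ by $n$ when applying (14). With $\|A\|\le2$ this gives
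$$\mathbb ED+\|u\|_n^2+\|v\|_n^2\ge1.$$
As $D\ge0$, condition (20) holds with $\varphi=0$, any $c\in(0,1)$, and $a=2c$. Letting $c\downarrow\eta/\varepsilon$ in (21) gives the stated bound. The complexities are nonincreasing in $\varepsilon$, so they are infinite for $\varepsilon\le\delta$.

(b) Here $\eta/\varepsilon\le1/51$. At $r=150$ we have $(1-\gamma)/K>0.99/49.1>1/51$. So the root $r_*$ of (10) exceeds 150.

Let $150\le r<r_*$. Lemma 3.1 gives (20) with $a=1$, $\varphi=0$ and $c=1-\gamma$. Lemma 2.1 gives $c/K>\eta/\varepsilon$. Thus $T_{\rm Euc}(\varepsilon)\ge KLR^2/\varepsilon-3$. Now let $r\uparrow r_*$ and use (10).

(c) Put $U=\varepsilon/\eta\ge51$, and choose $r$ so that $K=U-5/U$. Then $r>150$. Set
$$\tau=\frac2{K^2},\qquad\varphi(\xi)=\frac{(\xi-1+2\tau)_+^2}{2\tau},\qquad a=1,\qquad c=1-2\tau.$$
To verify (20), by Lemma 3.1 we need only consider configurations with $I<J$ that satisfy (15).

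If $F_Z(I)>\tau$, then $\Phi\ge1-\gamma+2/(5K)\ge1$, because $\gamma\le1/(3K)$.

If $F_Z(I)\le\tau$, then $\varphi'(1-F_Z(I))\ge1$, while $\varphi$ vanishes to the left of $1-2\tau$. Hence
$$V_\varphi\big(1-F_X(I),\,1-F_Z(I)\big)\ge F_X(I)-2\tau.$$
Adding $\Phi\ge1-F_X(I)$ gives (20).

The condition $c/K>1/U$ is equivalent to $5K^2>4U^2$, which holds. Finally, $2\varphi(1)=8/K^2\le9/U^2$. So (21) gives
$$T_{\rm gen}(\varepsilon)\ge\frac{LR^2}\eta\cdot\frac{1-5/U^2}{1+9/U^2}-3\ge\frac{LR^2}\eta\Big(1-\frac{14}{U^2}\Big)-3.\qquad∎$$

**Remark 3.1.** By (10) and Lemma 2.1,
$$\frac\gamma\eta=\frac{\gamma K}{(1-\gamma)\varepsilon}\to\frac2{9\delta}\qquad\text{as }\varepsilon\downarrow\delta.$$
This proves (4). The two bounds in (b) differ by 5, and the upper one is strict, so Algorithm 1 makes at most four calls more than an optimal method. By (c), the same is true of the constant-parameter method of [4] in the general class, once also $14LR^2\eta\le\varepsilon^2$.

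**Remark 3.2.** The lower bounds also hold for randomized methods that must succeed with any fixed positive probability. In the last step of Lemma 3.2 one conditions on the method's randomness and takes $B$ large.

## 4. Conclusion

For $\delta>0$, and in the worst case over dimensions and feasible sets, the error level $\delta$ in (2) cannot be lowered by any method. Sufficiently near this level, the constant-parameter method of [4] is optimal to within four calls in the class for which it was proposed. For Euclidean mixed VIs, monotonicity between the iterates gives a further saving, equal to $\frac29LR^2/\delta+O(1)$ calls in the limit $\varepsilon\downarrow\delta$. Algorithm 1 attains this saving, and no method does better by more than four calls when $\delta<\varepsilon\le1.02\,\delta$.

Several questions remain open. The restriction $\varepsilon\le1.02\,\delta$ comes from the rough estimates in Lemma 3.1, and we expect Algorithm 1 to be optimal in a wider range. Outside this range our bounds for $\delta>0$ agree only within a factor of 2 and an additive constant, and we do not know the best constant for $\delta=0$. It would also be interesting to know whether the saving is available for nonlinear models with the Euclidean prox-function, and whether saddle-point problems admit a larger one.

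## References

1. G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Mat. Metody* 12 (1976), 747–756.
2. L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes* 28 (1980), 845–848.
3. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15 (2004), 229–251.
4. F. S. Stonyakin. On the adaptive proximal method for a class of variational inequalities and related problems (in Russian). *Trudy Inst. Mat. Mekh. UrO RAN* 25:2 (2019).
5. O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146 (2014), 37–75.
6. F. Stonyakin, A. Tyurin, A. Gasnikov, P. Dvurechensky, et al. Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model. arXiv:2001.09013.
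7. M. B. Cohen, A. Sidford, K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. *ITCS*, 2021.
8. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
9. Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185 (2021), 1–35.
10. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.* 194 (2022), 41–83.
11. H. Shugart, J. M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052.
12. A. Rakhlin, K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
13. Y. Drori, A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.* 184 (2020), 183–220.
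14. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020), 71–120.
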